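# Continuous optimal transport with unknown costs: symmetry and rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker observes random vectors $X$ one at a time, assigns to each a vector $Y$, and sees a noisy value of an unknown bilinear cost. The assignments must follow a prescribed distribution. When that distribution is discrete, the cost can be learned at the canonical rate with negligible exploration. We determine when this remains true for a continuous distribution. For smooth marginals on convex domains, the locally minimax regret over $n$ periods has order $\lambda^{-1}\log(1+\lambda\sqrt n)$, where $\lambda$ vanishes exactly when the optimal potential has a rotational symmetry. Our main result is a rigidity theorem for analytic marginals in any dimension. If they are linear images of a single spherical distribution, no policy achieves regret $o(\sqrt n)$ outside a null set of costs. For every other pair of analytic marginals, a semi-myopic policy achieves logarithmic regret for almost every cost.

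## 1 Introduction

Let $\mu$ and $\nu$ be continuous distributions on $\mathbb R^d$, and let $A$ be an invertible matrix. Optimal transport with the bilinear cost $c_A(x,y)=-x^\top Ay$ seeks a joint distribution of $(X,Y)$ that solves
$$\inf\ \mathbb E\,(c_A(X,Y))\qquad\text{subject to}\qquad X\sim\mu,\quad Y\sim\nu. \tag{1}$$
The case $A=I$ is equivalent to the squared Euclidean cost. In matching models, $A$ is called the affinity matrix (Dupuy & Galichon 2014). We suppose that $A$ is unknown and must be inferred from noisy costs of the pairs that are actually formed.

Zhu & Ryzhov (2023) introduced this learning problem for discrete $\nu$. Their motivation was an advertising platform that owes each of $K$ clients a fixed share of its users. They showed that a policy which acts myopically in all but $\mathcal O((\log n)^9)$ of the first $n$ periods estimates the costs and dual variables with mean squared error $\mathcal O(1/n)$. They suggested looking beyond the semidiscrete case. Problem (1) is the natural next step, in which a very large pool of clients is described by a distribution of attributes. Fahli & Galichon (2026) also list allocation while learning among the open directions in optimal transport.

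The semidiscrete result rests on the fact that the optimal plan produces informative data. Each client receives a full-dimensional set of users, so its regression is well conditioned. In (1), each $y$ receives a *single* $x$, and all the data lie on the graph of a map. For example, let both marginals be uniform on a ball and let $A=I$. The optimal plan is $Y=X$, and its costs reveal nothing about the skew-symmetric part of $A$. Yet a small skew-symmetric perturbation rotates the optimal plan. We ask whether this example is typical or exceptional.

The closest regret bound is due to Croissant (2026), who observes only the average cost of each plan and obtains $\tilde{\mathcal O}(\sqrt n)$ regret for finite-dimensional costs. That is a worst-case bound, and it does not separate easy instances from hard ones. Peyré, Poon & Tron (2026) study when $A$ can be recovered from an observed optimal plan, with no cost observations or decisions. To our knowledge, neither logarithmic regret nor instance-dependent lower bounds were previously available for (1).

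### 1.1 Regret and rotational symmetry

Let $\lambda(A)$ be the smallest eigenvalue of the information matrix generated by the optimal plan. We show that the optimal regret near $A$ has order
$$\psi_n(\lambda)=\frac1\lambda\log\left(1+\lambda\sqrt n\right),\qquad \psi_n(0)=\sqrt n,$$
at $\lambda=\lambda(A)$, with constants that are uniform in $n$ and $\lambda$. One policy attains this rate without knowing either quantity, and it meets the marginal constraint exactly in every period. Furthermore, $\lambda(A)=0$ if and only if the optimal potential is invariant under a one-parameter group of rotations in suitable linear coordinates.

The statistical ideas in this part have clear precedents. Uninformative optimal decisions separate logarithmic from square-root regret in pricing (Broder & Rusmevichientong 2012, Keskin & Zeevi 2014) and drive lower bounds in linear control (Simchowitz & Foster 2020, Ziemann & Sandberg 2022). From these papers we borrow the device of bounding information by regret. Bastani, Bayati & Khosravi (2021) use an eigenvalue test to decide whether to explore, as we do.

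### 1.2 Main contribution: rigidity of elliptical marginals

The optimal potential solves a Monge–Ampère equation and is rarely explicit, so one cannot usually check whether $\lambda(A)>0$. Our main theorem decides the question from the marginals alone. Call $(\mu,\nu)$ an *elliptical pair* if both are linear images of the same spherical distribution. For analytic marginals, we prove that $\lambda$ vanishes everywhere if the pair is elliptical, and is positive almost everywhere otherwise. Thus, up to linear changes of variables and the choice of a common radial profile, the example above is the only one in which a non-negligible set of costs is hard to learn.

The difficulty is that a symmetry of the potential need not be a symmetry of either marginal, and it may vary with $A$ in an unknown way. We use analytic continuation to pass to degenerate costs, for which optimal maps become triangular (Carlier, Galichon & Santambrogio 2010). A topological argument then forces these triangular maps to be affine on certain planar sections, and we reconstruct the marginals from their sections.

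### 1.3 Organization of the paper

Section 2 describes the optimal plan and the learning model. Section 3 states the algorithm and results. Section 4 proves the regret bounds, and Section 5 proves the rigidity theorem. Section 6 concludes. Three supporting proofs are in the Appendix.

## 2 Continuous optimal transport: preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The following is assumed throughout.

**Assumption 2.1.** The dimension is $d\ge2$, and:

i) The marginals have densities $f,g$ on bounded open convex sets $\mathcal X,\mathcal Y$, whose boundaries are $C^\infty$ with positive curvature. The densities are $C^\infty$ and strictly positive on the closures.

ii) Both marginals have mean zero. In particular, $0\in\mathcal X$ and $0\in\mathcal Y$.

We call the marginals *analytic* if both boundaries are real-analytic and $f,g$ are real-analytic in neighborhoods of $\bar{\mathcal X},\bar{\mathcal Y}$.

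Brenier's (1991) theorem, applied to $X$ and $AY$, shows that the unique solution of (1) is $Y=T_A(X)$, where
$$T_A=A^{-1}\nabla u_A. \tag{2}$$
The potential $u_A$ is the only convex function on $\mathcal X$ with $u_A(0)=0$ for which $T_A(X)\sim\nu$. Under Assumption 2.1, $u_A$ is smooth on $\bar{\mathcal X}$ with positive definite Hessian, and $T_A$ is a diffeomorphism from $\bar{\mathcal X}$ onto $\bar{\mathcal Y}$ (Caffarelli 1996, Urbas 1997). We also need regularity in $A$, which is proved in the Appendix.

**Lemma 2.1.** The map $A\mapsto u_A$ from invertible matrices to $C^{2,1/2}(\bar{\mathcal X})$ is continuously differentiable. It is real-analytic if the marginals are analytic.

The unknown $A$ lies in a known compact set $\mathcal A$ of invertible matrices. The letters $c,C$ denote positive constants that depend only on $\mu$, $\nu$, $\mathcal A$ and the noise variance, and may change from line to line. By Lemma 2.1 and compactness,
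$$cI\preceq D^2u_A\preceq CI,\qquad \sup_x|T_A(x)-T_{A'}(x)|\le C\|A-A'\|,\qquad A,A'\in\mathcal A. \tag{3}$$

Let $u_A^*(z)=\max_{x\in\bar{\mathcal X}}\,(x^\top z-u_A(x))$, and define the reduced cost
$$\Delta_A(x,y)=c_A(x,y)+u_A(x)+u_A^*(Ay).$$
If $y=T_A(\tilde x)$, this equals $u_A(x)-u_A(\tilde x)-\nabla u_A(\tilde x)^\top(x-\tilde x)$. By (3), both this quantity and $|y-T_A(x)|^2$ are comparable to $|x-\tilde x|^2$. Hence
$$c\,|y-T_A(x)|^2\le\Delta_A(x,y)\le C\,|y-T_A(x)|^2,\qquad x\in\bar{\mathcal X},\ y\in\bar{\mathcal Y}. \tag{4}$$

The marginals are known. In period $t$, we observe an independent draw $X^t\sim\mu$. A *policy* chooses $Y^t\in\bar{\mathcal Y}$, possibly at random, based on $X^t$ and the past. We then observe
$$W^t=c_A(X^t,Y^t)+\varepsilon^t,$$
where the noise terms are i.i.d. with mean zero and variance $\sigma^2>0$, and are independent of the contexts and the randomization. The regret is
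$$R_n(A)=\sum_{t=1}^n\mathbb E_A\left(\Delta_A(X^t,Y^t)\right).$$
If the distribution of $Y^t$, averaged over $t\le n$, equals $\nu$, then $R_n(A)$ is exactly the expected total cost minus $n$ times the value of (1). Our policy has this property. Our lower bounds on $R_n$ hold for all policies, whether or not they have it.

## 3 Algorithm and main results

Section 3.1 finds the regret at a given cost. Section 3.2 determines what happens for typical costs.

### 3.1 Semi-myopic learning: a given cost

Let $\xi(x,y)=\operatorname{vec}(xy^\top)$, and let $\mathcal I(A)$ be the second moment matrix of $\xi(X,T_A(X))$. Its quadratic form and smallest eigenvalue are
$$q_A(B)=\mathbb E\left(\left(X^\top BT_A(X)\right)^2\right),\qquad \lambda(A)=\min_{\|B\|=1}q_A(B).$$
The condition $\lambda(A)>0$ is the analog of Assumption 3.2(ii) of Zhu & Ryzhov (2023), but we do not impose it. Let $\mathcal I_\otimes$ be the second moment matrix of $\xi(X,Y)$ for independent $X\sim\mu$ and $Y\sim\nu$. It is a Kronecker product of the two covariance matrices, so it is positive definite.

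**Algorithm 1.**

- **Step 0:** Choose any $\hat A_0\in\mathcal A$ and set $j=0$.
- **Step 1:** Let $n_j=2^j$. Set $\eta_j=n_j^{-1/2}$ if $\lambda(\hat A_j)<n_j^{-1/2}$, and $\eta_j=0$ otherwise.
- **Step 2:** In each period $n_j\le t<n_{j+1}$, with probability $\eta_j$, draw $Y^t$ independently from $\nu$ (forced exploration). Otherwise set $Y^t=T_{\hat A_j}(X^t)$.
- **Step 3:** Let $\mathcal I_j=(1-\eta_j)\mathcal I(\hat A_j)+\eta_j\mathcal I_\otimes$, and compute
$$\operatorname{vec}(\tilde A_{j+1})=-\frac1{n_j}\,\mathcal I_j^{-1}\sum_{n_j\le t<n_{j+1}}W^t\,\xi(X^t,Y^t).$$
- **Step 4:** Let $\hat A_{j+1}$ be a point of $\mathcal A$ nearest to $\tilde A_{j+1}$. Increase $j$ by one and go to Step 1.

Given the past, $Y^t$ has distribution $\nu$. The assignments are therefore an exact i.i.d. sample from the target.

**Theorem 3.1.** For all $n\geq 1$ and $A\in\mathcal A$, Algorithm 1 satisfies
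$$R_n(A)\le C\,\psi_n(\lambda(A)).$$
The expected number of forced explorations up to time $n$ is at most $C\min\{\sqrt n,1/\lambda(A)\}$.

**Theorem 3.2.** Suppose that the noise is Gaussian. There is a constant $b>0$ with the following property. If the closed ball $\mathcal N$ with center $A_0$ and radius $b\,(\lambda(A_0)+n^{-1/2})^{1/2}$ lies in $\mathcal A$, then
$$c\,\psi_n(\lambda(A_0))\le\inf_{\text{policies}}\ \sup_{A\in\mathcal N}R_n(A)\le C\,\psi_n(\lambda(A_0)).$$
Algorithm 1 attains the upper bound.

Thus, regret grows like $\sqrt n$ until time $\lambda^{-2}$, and logarithmically afterwards. The next result identifies the costs for which the second phase never begins. It parallels Noether's correspondence between rotations and angular momentum.

**Proposition 3.1.** We have $\lambda(A)=0$ if and only if there is a matrix $M\ne0$, similar to a skew-symmetric matrix, such that $u_A$ is constant along every arc of an orbit $t\mapsto e^{tM}x$ that lies in $\mathcal X$.

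For example, if $\mu=\nu$ and $A$ is symmetric positive definite, then $u_A(x)=\frac12x^\top Ax$ and $\lambda(A)=0$, however asymmetric $\mu$ may be.

### 3.2 Rigidity: almost every cost

Formally, $(\mu,\nu)$ is an *elliptical pair* if $L_1U\sim\mu$ and $L_2U\sim\nu$ for some invertible matrices $L_1,L_2$ and some random vector $U$ whose distribution is invariant under orthogonal transformations.

**Theorem 3.3.** For analytic marginals, the following are equivalent:

i) The set of invertible $A$ with $\lambda(A)=0$ has positive Lebesgue measure.

ii) $\lambda(A)=0$ for every invertible $A$.

iii) $(\mu,\nu)$ is an elliptical pair.

**Theorem 3.4.** Suppose that the marginals are analytic and the noise is Gaussian.

i) If $(\mu,\nu)$ is an elliptical pair, then every policy satisfies $\limsup_n R_n(A)/\sqrt n\ge c$ for almost every $A\in\mathcal A$. Algorithm 1 has $R_n(A)\le C\sqrt n$ for every $A\in\mathcal A$.

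ii) Otherwise, for all $A\in\mathcal A$ outside a closed null set, Algorithm 1 has $R_n(A)=\mathcal O(\log n)$, and its expected total number of forced explorations is finite.

Uniform distributions on two centered ellipsoids fall under i). A uniform distribution and a standard Gaussian restricted to the same centered ball fall under ii), although each is spherical.

Finally, discretizing the target does not remove the obstruction. A distribution $\nu'$ on points $y_1,\dots,y_K\in\bar{\mathcal Y}$ gives the linear semidiscrete model with coefficients $\beta_k=-Ay_k$.

**Corollary 3.1.** Suppose that the noise is Gaussian and $\lambda(A_0)=0$ at an interior point $A_0$ of $\mathcal A$. Let $\nu'$ be within $2$-Wasserstein distance $h$ of $\nu$. Consider any policy with $Y^t\sim\nu'$ for all $t$ and $A$. For some $A\in\mathcal A$, its expected cost over $n$ periods exceeds that of the optimal plan for $(\mu,\nu')$ by at least $c\min\{\sqrt n,h^{-2}\}$, provided that this minimum exceeds a constant depending on $A_0$.

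A regular grid has $h\le CK^{-1/d}$, which gives a lower bound of order $\min\{\sqrt n,K^{2/d}\}$. The proof is in the Appendix.

## 4 Semi-myopic learning: technical analysis

### 4.1 Properties of the information matrix

**Proof of Proposition 3.1:** Let $M=(BA^{-1})^\top$. By (2), we have $x^\top BT_A(x)=(Mx)^\top\nabla u_A(x)$. So $q_A(B)=0$ exactly when $u_A$ is constant along the orbits of $e^{tM}$ in $\mathcal X$.

It remains to show that such an $M$ is similar to a skew-symmetric matrix. Differentiating $(Mx)^\top\nabla u_A(x)=0$ at the origin gives $M^\top\nabla u_A(0)=0$. Thus $u_A(x)-\nabla u_A(0)^\top x$ is also constant along orbits. Its small sublevel sets are compact neighborhoods of $0$ inside $\mathcal X$, so they are invariant for all $t\in\mathbb R$. Hence $e^{tM}$ is bounded on $\mathbb R$. This means that $M$ is diagonalizable with imaginary eigenvalues, as required. $\Box$

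By (3), $\sqrt{q_A(B)}$ is Lipschitz in $A$, uniformly over $\|B\|=1$. Therefore,
$$\left|\sqrt{\lambda(A)}-\sqrt{\lambda(A')}\right|\le C\|A-A'\|,\qquad A,A'\in\mathcal A. \tag{5}$$

The lower bounds rely on the fact that a perturbation of $A$ which is hard to detect must move the optimal map. Define
$$\rho_A(B)=\inf_{w\in C^\infty(\bar{\mathcal X})}\|BT_A-\nabla w\|_\mu.$$
This is the distance from $BT_A$ to a fixed subspace. It is jointly continuous, and it is Lipschitz in $A\in\mathcal A$ uniformly over $\|B\|=1$.

**Lemma 4.1.** The following hold for every $A\in\mathcal A$.

i) If $A+sB\in\mathcal A$, then $\|T_{A+sB}-T_A\|_\mu\ge c\,|s|\,\rho_A(B)$.

ii) There is a constant $c_0>0$ such that $\rho_A(B)^2+q_A(B)\ge2c_0$ whenever $\|B\|=1$.

iii) There exists $B$ with $\|B\|=1$, $\rho_A(B)\ge c$ and $q_A(B)\le C\lambda(A)$.

**Proof:** Statement i) follows from the identity
$$sBT_A-\nabla(u_{A+sB}-u_A)=-(A+sB)(T_{A+sB}-T_A).$$

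For ii), compactness reduces the claim to showing that $\rho_A(B)=q_A(B)=0$ implies $B=0$. If $\rho_A(B)=0$, the smooth field $v=BT_A$ is an $L^2$ limit of gradients, so its Jacobian is symmetric. Since $\mathcal X$ is convex, $v$ is the gradient of $w(x)=\int_0^1x^\top v(tx)\,dt$. If also $q_A(B)=0$, the integrand vanishes. Then $v=0$, and $B=0$ because $T_A$ has open range.

For iii), if $\lambda(A)\le c_0$, take a minimizer of $q_A$ and use ii). Otherwise, $q_A(B)\le C\le(C/c_0)\lambda(A)$ for every $B$ of norm one. Fix a skew-symmetric $J\ne0$ and take $B=JA/\|JA\|$. The Jacobian of $BT_A$ is proportional to $JH$, where $H=D^2u_A$. It is symmetric only if $JH+HJ=0$, and diagonalizing $H\succ0$ shows that this forces $J=0$. So $\rho_A(B)>0$, and the bound is uniform by compactness. $\Box$

### 4.2 Proof of Theorem 3.1

Given the data before epoch $j$, the observations in that epoch are i.i.d. Writing $\xi^t=\xi(X^t,Y^t)$, we have $\mathbb E(-W^t\xi^t)=\mathcal I_j\operatorname{vec}(A)$, so $\tilde A_{j+1}$ is conditionally unbiased. Moreover, $\mathbb E((W^t)^2\mid\xi^t)\le C$ and $\mathbb E|\mathcal I_j^{-1}\xi^t|^2=\operatorname{tr}(\mathcal I_j^{-1})$.

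Step 1 ensures that $\lambda_{\min}(\mathcal I_j)\ge c\max\{\lambda(\hat A_j),n_j^{-1/2}\}$, and Step 4 at most doubles the error. Consequently,
$$\mathbb E\left(\|\hat A_{j+1}-A\|^2\mid\hat A_j\right)\le\frac{C}{n_j\max\{\lambda(\hat A_j),n_j^{-1/2}\}}. \tag{6}$$
In particular, $e_j=\mathbb E\|\hat A_j-A\|^2$ satisfies $e_j\le Cn_j^{-1/2}$ for all $j$.

Now suppose that $\lambda=\lambda(A)>0$, and let $E_j=\{\lambda(\hat A_j)<\lambda/4\}$. By (5) and Markov's inequality, $\mathbb P(E_j)\le Ce_j/\lambda$. Splitting (6) according to $E_j$ gives
$$e_{j+1}\le\frac{C}{n_j\lambda}+\frac{C}{\sqrt{n_j}}\cdot\frac{e_j}{\lambda}\le\frac{C}{n_j\lambda}.$$
Since $e_0$ and $\lambda$ are bounded, we conclude that $n_je_j\le C\min\{\sqrt{n_j},1/\lambda\}$ for all $j$.

The expected number of explorations in epoch $j$ is $n_j\mathbb E(\eta_j)\le\sqrt{n_j}$. If $\sqrt{n_j}\ge4/\lambda$, exploration requires $E_j$, so
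$$n_j\mathbb E(\eta_j)\le\sqrt{n_j}\,\mathbb P(E_j)\le \frac{C}{\lambda^2\sqrt{n_j}}.$$
Summing the two geometric series gives the bound $C\min\{\sqrt n,1/\lambda\}$.

By (3) and (4), each period in epoch $j$ has expected regret at most $C(e_j+\mathbb E(\eta_j))$. Hence
$$R_n(A)\le C\sum_{j:\,2^j\le n}\min\{2^{j/2},1/\lambda\}.$$
If $\lambda\sqrt n\le1$, including the case $\lambda=0$, the sum is at most $C\sqrt n$. Otherwise it is at most $C\lambda^{-1}(1+\log(\lambda\sqrt n))$. In both cases it is at most $C\psi_n(\lambda)$. $\Box$

### 4.3 Proof of Theorem 3.2

Let $\lambda_0=\lambda(A_0)$, $\tau=\lambda_0+n^{-1/2}$ and $r=b\sqrt\tau$. The function $\psi_n$ is decreasing, and $\psi_n(\lambda/k)\le k\psi_n(\lambda)$ for $k\ge1$.

*Upper bound.* If $\lambda_0<n^{-1/2}$, then $\psi_n(\lambda_0)\ge c\sqrt n$. Otherwise, for small $b$, (5) gives $\lambda(A)\ge\lambda_0/4$ on $\mathcal N$. In both cases Theorem 3.1 gives the claim.

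*Lower bound.* Take $B$ from Lemma 4.1(iii) at $A_0$. For $|s|\le r$, write $A_s=A_0+sB$ and $T_s=T_{A_s}$. For small $b$ we have $\rho_{A_s}(B)\ge c$, so Lemma 4.1(i) gives
$$\|T_s-T_{s'}\|_\mu\ge c\,|s-s'|. \tag{7}$$

Let $m^t(x)$ be the mean of $Y^t$ given the past and $X^t=x$. This function is determined by the policy and the past data. By (4) and Jensen's inequality,
$$R_n(A)\ge c\sum_{t=1}^n\mathbb E_A\|m^t-T_A\|_\mu^2. \tag{8}$$
Let $\hat s^t$ minimize $\|m^t-T_s\|_\mu$ over $|s|\le r$. By (7) and the triangle inequality, $|\hat s^t-s|\le C\|m^t-T_s\|_\mu$.

The likelihood depends on $s$ only through its Gaussian factors. The Fisher information in the first $t-1$ periods is therefore
$$\frac1{\sigma^2}\sum_{i<t}\mathbb E_{A_s}\left(\left((X^i)^\top BY^i\right)^2\right)\le C\big((t-1)\tau+R_n(A_s)\big).$$
Here we used (4) and the bound $|x^\top By|\le|x^\top BT_0(x)|+Cr+C|y-T_s(x)|$.

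Give $s$ the prior density $r^{-1}\cos^2(\pi s/(2r))$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2$. Let $\bar R$ be the prior mean of $R_n(A_s)$. By the van Trees inequality (Gill & Levit 1995), the average squared error of an estimator is at least the reciprocal of the sum of the prior information and the average information in the data. Applying this to each $\hat s^t$ yields
$$\bar R\ge\sum_{t=1}^n\frac{c}{\tau^{-1}+\bar R+(t-1)\tau}\ge\frac c\tau\log\left(1+\frac{n\tau^2}{1+\tau\bar R}\right)\ge\frac c\tau\log(1+n\tau^2)-c\bar R.$$
Since $n\tau^2\ge\tau\sqrt n$, rearranging gives $\bar R\ge c\psi_n(\tau)$. Finally, $\tau\le2\max\{\lambda_0,n^{-1/2}\}$ implies $\psi_n(\tau)\ge c\psi_n(\lambda_0)$. $\Box$

### 4.4 Proof of Theorem 3.4

Statement ii) follows from Theorems 3.1 and 3.3 and the continuity of $\lambda$. The upper bound in i) is part of Theorem 3.1. We prove the lower bound.

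Optimal maps for an elliptical pair are linear, as is well known (Gelbrich 1990). Indeed, by polar decomposition there is an orthogonal matrix $O$, depending smoothly on $A$, such that $L_1^\top AL_2O$ is symmetric positive definite. Then $L_A=L_2OL_1^{-1}$ carries $\mu$ to $\nu$, and $AL_A$ is symmetric positive definite. So $T_A(x)=L_Ax$. Fix a skew-symmetric $J\ne0$ and let $B(A)=JL_A^{-1}/\|JL_A^{-1}\|$. This matrix is smooth in $A$, and
$$x^\top B(A)\,T_A(x)=0\quad\text{for all }x. \tag{9}$$

Let $\Theta_n(A)=A+n^{-1/4}B(A)$, and suppose that both $A$ and $A'=\Theta_n(A)$ lie in $\mathcal A$. Lemma 4.1(i)–(ii) gives $\|T_A-T_{A'}\|_\mu^2\ge cn^{-1/2}$. By (4) and (9), the distributions of the first $n$ observations satisfy
$$\mathrm{KL}(\mathbb P_A,\mathbb P_{A'})=\frac{1}{2\sigma^2\sqrt n}\sum_{t=1}^n\mathbb E_A\left(\left((X^t)^\top B(A)Y^t\right)^2\right)\le\frac{CR_n(A)}{\sqrt n}.$$

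Let $E$ be the event that $\sum_t\|m^t-T_A\|_\mu^2\ge\sum_t\|m^t-T_{A'}\|_\mu^2$. The larger of these two sums is always at least $c\sqrt n$. The Bretagnolle–Huber inequality (Lattimore & Szepesvári 2020, Theorem 14.2) states that $\mathbb P_A(E)+\mathbb P_{A'}(E^c)\ge\frac12e^{-\mathrm{KL}}$. Together with (8), it gives
$$R_n(A)+R_n(A')\ge c\sqrt n\,\exp\left(-CR_n(A)/\sqrt n\right).$$
Hence there is a constant $c_1>0$ such that $R_n(A)$ and $R_n(A')$ cannot both be at most $c_1\sqrt n$.

Let $G_N$ be the set of $A\in\mathcal A$ with $R_n(A)\le c_1\sqrt n$ for all $n\ge N$. We have shown that $G_N\cap\Theta_n^{-1}(G_N)$ is empty for $n\ge N$. But $\Theta_n$ converges to the identity in $C^1$ near $\mathcal A$, so the measure of this intersection converges to that of $G_N$. Thus every $G_N$ is null. $\Box$

## 5 Rigidity: technical analysis

We use two classical facts. A real-analytic function on a connected manifold vanishes identically if it vanishes on a set of positive measure. A continuous injection between surfaces without boundary has open image (invariance of domain).

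### 5.1 Properties of triangular maps

Consider two distributions with positive continuous densities on bounded open convex sets. The Knothe–Rosenblatt (KR) map $S$ between them is defined one coordinate at a time. The component $S_i$ depends only on $x_1,\dots,x_i$. It is the increasing function of $x_i$ that carries the conditional distribution of $X_i$ given $x_1,\dots,x_{i-1}$ to that of $Y_i$ given $S_1,\dots,S_{i-1}$.

This is the only continuous transport map of increasing triangular form. Its inverse is the KR map in the opposite direction. Its first $m$ components form the KR map between the distributions of the first $m$ coordinates.

A *frame* is a pair $F=(P,Q)$ in the connected analytic manifold $\mathcal F=SO(d)\times SO(d)$. For $X\sim\mu$ and $Y\sim\nu$, let $S^F$ be the KR map from $PX$ to $QY$. The next lemma is proved in the Appendix.

**Lemma 5.1.** For analytic marginals, $S^F$ is a diffeomorphism from $P\mathcal X$ onto $Q\mathcal Y$, and $S^F(x)$ is jointly analytic in $(F,x)$. The first $m$ coordinates of $PX$, and those of $QY$, have positive analytic densities on their open convex ranges.

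To *standardize* a random vector is to subtract its mean and multiply by the inverse square root of its covariance matrix.

**Lemma 5.2.** Let $Z,V$ be bounded random vectors in $\mathbb R^k$, $k\ge2$, with nonsingular covariance matrices. Suppose that $a^\top Z$ and $b^\top V$ have the same standardized distribution for all $(a,b)$ in a nonempty open set of pairs of unit vectors. Then the standardized versions of $Z$ and $V$ have the same spherical distribution.

**Proof:** Standardized moments are analytic in $(a,b)$, so they agree for all pairs. Moments determine bounded distributions. Hence all projections of the two standardized vectors onto unit vectors have one common distribution, and the Cramér–Wold theorem applies. $\Box$

### 5.2 The planar case

Let $Z,V$ be planar random vectors with positive continuous densities on bounded open convex sets. For unit vectors $\theta,\phi$, let $S_{\theta\phi}$ be the KR map computed in the positively oriented orthonormal bases that begin with $\theta$ and $\phi$. Assume that these maps are $C^1$ diffeomorphisms whose values and Jacobians are continuous in $(\theta,\phi,z)$.

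By uniqueness of triangular maps, $S_{\theta\phi}$ is the only orientation-preserving diffeomorphism $S$ carrying $Z$ to $V$ such that $\phi^\top S(z)$ is an increasing function of $\theta^\top z$. Moreover, $DS^\top\phi$ is a positive multiple of $\theta$. Therefore,
$$\text{the map } S_{\theta\phi} \text{ and the vector }\theta\text{ together determine }\phi. \tag{10}$$

**Lemma 5.3.** Let $E$ be an open set of pairs $(\theta,\phi)$. Suppose that one of the following conditions holds throughout $E$.

i) There are unit vectors $a\ne\pm\theta$ and $b$, depending continuously on $(\theta,\phi)$, such that $b^\top S_{\theta\phi}(z)$ is an increasing affine function of $a^\top z$.

ii) The origin lies in the domain of $Z$, and
$$S_{\theta\phi}(z)=S_{\theta\phi}(0)+r(\theta^\top z)\,DS_{\theta\phi}(0)\,z$$
for a positive continuous function $r$, which may depend on $(\theta,\phi)$.

Then $S_{\theta\phi}$ is affine for every $(\theta,\phi)\in E$.

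**Proof:** Suppose not. Being non-affine is an open condition. We may therefore shrink $E$ so that none of its maps is affine and no two distinct values of $\theta$ are parallel.

*Case i).* By the characterization above, $S_{\theta\phi}=S_{ab}$. We claim that $(\theta,\phi)\mapsto(a,b)$ is injective.

Suppose that two distinct pairs $(\theta_1,\phi_1)$ and $(\theta_2,\phi_2)$ give the same $(a,b)$. They have the same map $S$, so $\theta_1\ne\theta_2$ by (10). The vectors $\theta_1,\theta_2,a$ are pairwise non-parallel. So are $\phi_1,\phi_2,b$, which $DS^\top$ sends to multiples of them. Write $b=k_1\phi_1+k_2\phi_2$ with $k_1,k_2\ne0$, and write $\phi_i^\top S(z)=p_i(\theta_i^\top z)$. The gradient of $b^\top S$ is constant, and it equals $k_1p_1'\theta_1+k_2p_2'\theta_2$. Hence $p_1'$ and $p_2'$ are constant and $S$ is affine. This contradiction proves the claim.

By invariance of domain, the pairs $(a,b)$ fill an open set. For each of them, $a^\top Z$ and $b^\top V$ have the same standardized distribution. By Lemma 5.2, the standardized $Z$ and $V$ have the same spherical distribution. We can thus carry $Z$ to $V$ by standardizing, applying any rotation, and undoing the standardization of $V$. A suitable rotation makes this affine map satisfy the characterization of $S_{\theta\phi}$, which is a contradiction.

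*Case ii).* Let $v_0=S_{\theta\phi}(0)$. Let $L$ be the positive multiple of $DS_{\theta\phi}(0)$ with determinant one. The map $S_{\theta\phi}$ sends the ray from $0$ in direction $z$ to the ray from $v_0$ in direction $Lz$. We claim that the continuous map $(\theta,\phi)\mapsto(v_0,L)$ is injective.

Suppose that two distinct pairs give the same $(v_0,L)$, and call their maps $S_1,S_2$. The homeomorphism $S_2^{-1}\circ S_1$ preserves the distribution of $Z$ and maps each ray from $0$ increasingly onto itself. It thus preserves the conditional distribution on almost every ray. These distributions have positive densities, so it is the identity on those rays, and everywhere by continuity. Hence $S_1=S_2$, and $\theta_1\ne\theta_2$ by (10). Now $r_1(\theta_1^\top z)=r_2(\theta_2^\top z)$ for all $z$, which forces $r_1$ to be constant and $S_1$ to be affine. This contradiction proves the claim.

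Let $\gamma$ be the distribution of the direction $Z/|Z|$. Matrices in $SL(2,\mathbb R)$ act on directions, and
$$\text{the direction of }V-v_0\text{ has distribution }L_*\gamma. \tag{11}$$
Let $\Gamma$ be the closed subgroup of $SL(2,\mathbb R)$ that preserves $\gamma$. An unbounded sequence in $SL(2,\mathbb R)$ has a subsequence which, after normalization, converges to a matrix of rank one. Along it, the images of $\gamma$ concentrate on two points. Since $\gamma$ has no atoms, $\Gamma$ is compact. It is therefore either finite or conjugate to $SO(2)$.

Suppose that $\Gamma$ is finite. By (11), two pairs with the same $v_0$ have $L_1^{-1}L_2\in\Gamma$, so $L_1=L_2$ if the pairs are close. After shrinking $E$, the map $(\theta,\phi)\mapsto v_0$ is injective, and its image is open. Consider the smallest probability that $V$ gives to a half-plane whose boundary contains $v_0$ (the depth of $v_0$ in the sense of Tukey 1975). By (11), this equals the smallest $\gamma$-measure of a semicircle, so it is constant on the image. But moving $v_0$ slightly into a minimizing half-plane strictly decreases it. This is a contradiction.

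Suppose instead that $\Gamma$ is conjugate to $SO(2)$. Then $-I\in\Gamma$, so by (11) every line through $v_0$ bisects the distribution of $V$. Two distinct points with this property would give two parallel bisecting lines, which is impossible for a positive density on a convex set. Hence $v_0$ is constant on $E$, and $L$ ranges over a single coset of $\Gamma$. We obtain a continuous injection of an open planar set into a circle, which is also impossible. $\Box$

### 5.3 Proof of Theorem 3.3

Equation (9) shows that iii) implies ii), and ii) clearly implies i). We assume i) and prove iii) in four steps.

*Step 1: every KR map satisfies a bilinear identity.* By Lemma 2.1, $\det\mathcal I(A)$ is analytic. It therefore vanishes on one of the two components of the set of invertible matrices. Reflecting $Y$ if necessary, we may assume that $\lambda(A)=0$ whenever $\det A>0$.

Theorem 2.1 of Carlier, Galichon & Santambrogio (2010), with the coordinates in reverse order, says the following. For absolutely continuous marginals with finite second moments, the optimal maps for the costs $\sum_i\epsilon^{i-1}(x_i-y_i)^2$ converge in $L^2$ to the KR map as $\epsilon\downarrow0$.

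Fix a frame $F=(P,Q)$, and let $A_\epsilon=P^\top\operatorname{diag}(1,\epsilon,\dots,\epsilon^{d-1})Q$. In the coordinates $Px$ and $Qy$, the cost $2c_{A_\epsilon}$ differs from the cost above by functions of one variable. So $QT_{A_\epsilon}(P^\top\cdot)$ converges to $S^F$ in $L^2$. Each of these maps satisfies a bilinear identity with a matrix of norm one. Passing to a subsequence and using the continuity of $S^F$, we find $B\ne0$ with
$$x^\top BS^F(x)=0,\qquad x\in P\mathcal X.$$

*Step 2: a shortest identity.* Say that $F$ has an *identity of level $m$* if the functions $x_iS_k^F(x)$, $i,k\le m$, are linearly dependent. By analyticity in $x$, this can be tested on a fixed small closed ball around $0$. It is then equivalent to the vanishing of a Gram determinant, which is continuous in $F$.

Let $m$ be the smallest level at which every frame has an identity. There are no identities of level $1$, so $2\le m\le d$. The frames with no identity of level $m-1$ form a nonempty open set. Inside it, choose a point where the Gram matrix of level $m$ has maximal rank. On a neighborhood $\mathcal U$ of that point the rank is constant. We can therefore choose nonzero $m\times m$ matrices $B=B(F)$, continuous on $\mathcal U$, such that
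$$\sum_{i,k\le m}B_{ik}\,x_i\,S_k^F(x)=0. \tag{12}$$
From now on we keep only the first $m$ coordinates, and write $y=S^F(x)$.

Along the $x_m$-axis, $y_1,\dots,y_{m-1}$ are constant and $y_m$ is strictly increasing. So (12) gives $B_{mm}=0$. Define
$$\ell(x)=\sum_{i<m}B_{im}x_i,\qquad \tilde\ell(y)=\sum_{k<m}B_{mk}y_k.$$
Differentiating (12) in $x_m$ gives
$$\tilde\ell(y)+\ell(x)\,\frac{\partial S^F_m}{\partial x_m}(x)=0. \tag{13}$$
If $\ell$ were identically zero, so would be $\tilde\ell$, and (12) would have level $m-1$. Thus $\ell\not\equiv0$ for every $F\in\mathcal U$.

*Step 3: KR maps are affine on central planes.* Write $x=(\bar x,z)$ and $y=(\bar y,v)$, where $z,v\in\mathbb R^2$ consist of coordinates $m-1$ and $m$. The vector $\bar y$ depends only on $\bar x$, and both are absent if $m=2$. In block form, (12) reads
$$\bar x^\top B_0\bar y+\bar x^\top B_1v+z^\top B_2\bar y+z^\top Nv=0. \tag{14}$$
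After shrinking $\mathcal U$, either $N\ne0$ throughout $\mathcal U$ or $N=0$ throughout $\mathcal U$.

Fix $F\in\mathcal U$ and $\bar x$. Let $Z$ and $V$ have the conditional distributions of the two coordinates given $\bar x$ and $\bar y$, respectively. Rotate rows $m-1,m$ of $P$ through one angle, and the same rows of $Q$ through another. This leaves $\bar x$ and $\bar y$ unchanged and only changes the bases of the two planes. The resulting maps $z\mapsto v$ are exactly the maps $S_{\theta\phi}$ of Section 5.2, and Lemma 5.1 supplies the regularity assumed there. For small angles, the frame remains in $\mathcal U$.

Suppose that $N\ne0$, and take $\bar x=0$. The first-order terms of (14) at $z=0$ give $B_2\bar y+Nv(0)=0$. Thus
$$z^\top N\,(v(z)-v(0))=0.$$
Let $H=Dv(0)$, which is lower triangular with positive diagonal. The second-order terms show that $NH$ is a nonzero skew-symmetric $2\times2$ matrix. Hence $H^{-1}(v(z)-v(0))$ is parallel to $z$. Its first coordinate depends only on $z_1$, has positive derivative, and vanishes at $0$. It therefore has the form $r(z_1)z_1$ with $r$ positive and continuous, and
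$$v(z)=v(0)+r(z_1)Hz.$$
This holds for all small angles, so Lemma 5.3(ii) shows that $z\mapsto v$ is affine.

Suppose that $N=0$. Then $m\ge3$, and $\ell$ depends only on $\bar x$. Take $\bar x$ with $\ell(\bar x)\ne0$, which remains true for small angles. By (14), the function $(B_1^\top\bar x)^\top v+(B_2\bar y)^\top z$ is constant in $z$. The second coordinates of $B_1^\top\bar x$ and $B_2\bar y$ are $\ell$ and $\tilde\ell$, and both are nonzero by (13). So Lemma 5.3(i) applies, with $b$ and $a$ the directions of $B_1^\top\bar x$ and $-B_2\bar y$. It follows that $z\mapsto v$ is affine. Such points $\bar x$ are dense, so the same holds at $\bar x=0$.

In both cases, $D_z^2S^F(0,z)=0$ for all $F\in\mathcal U$. By Lemma 5.1 and the connectedness of $\mathcal F$,
$$z\mapsto (S^F_{m-1},S^F_m)(0,z)\quad\text{is affine for every }F\in\mathcal F. \tag{15}$$

*Step 4: reconstructing the marginals.* Fix a frame, and let $\mu_m,\nu_m$ be the distributions of the first $m$ coordinates of $PX,QY$. Take $\bar x=0$ in the construction of Step 3. By (15), every $S_{\theta\phi}$ is affine, so $\theta^\top Z$ and $\phi^\top V$ have the same standardized distribution for all $\theta,\phi$. By Lemma 5.2, the support of $Z$ is an ellipse, and its density is constant on the concentric homothetic ellipses. Rotating the first $m$ rows of $P$ shows that the restriction of the density of $\mu_m$ to *every* plane through $0$ has this form.

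A convex body in $\mathbb R^m$, $m\ge3$, is an ellipsoid if all its planar sections through one interior point are ellipses (Busemann 1955, §16). So for any $m\ge2$, the support of $\mu_m$ is $\{p\le1\}$, where $p(x)=(x-x_0)^\top M(x-x_0)$ and $M\succ0$. On each plane through $0$, the density is a function of $p$. Any two points lie in such a plane, so the density is a function of $p$ everywhere. Its center $x_0$ is its mean, which is $0$.

The definition of $m$ is symmetric in $\mu$ and $\nu$, because inverting a KR map preserves its identities. The same argument therefore shows that $\nu_m$ is also a linear image of a spherical distribution.

Since $\mu_m$ and $\nu_m$ are centrally symmetric, the KR map between them fixes $0$. By (15), it maps the $x_m$-axis linearly onto the $y_m$-axis, carrying one conditional distribution to the other. These conditional densities are proportional to the radial profiles of $\mu_m$ and $\nu_m$. The profiles thus agree up to scale, so $\mu_m$ and $\nu_m$ are linear images of the *same* spherical distribution.

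In particular, the first coordinates of $PX$ and $QY$ have the same standardized distribution. The frame was arbitrary, so this holds for $a^\top X$ and $b^\top Y$ with any unit vectors $a,b\in\mathbb R^d$. By Lemma 5.2, $(\mu,\nu)$ is an elliptical pair. $\Box$

## 6 Conclusion

For a continuous target, the price of not knowing a bilinear cost is determined by how close the optimal potential is to having a rotational symmetry. Among analytic marginals, such symmetries occur for a non-negligible set of costs only when the pair is elliptical. For all other analytic pairs, almost every cost can be learned with logarithmic regret and finitely many forced explorations.

Our analysis assumes known marginals of equal dimension with bounded support, and it treats the solution of a transport problem as an available operation. Unknown additive terms in $x$ or $y$ would enlarge the set of possible identities and are not covered. Theorems 3.1 and 3.2 need only smooth marginals. We do not know whether Theorem 3.3 holds without analyticity.

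## 7 Appendix: proofs

### 7.1 Proof of Lemma 2.1

We use the linearization from the continuity method for the Monge–Ampère equation, as in Urbas (1997). Extend $g$ to a positive smooth function near $\bar{\mathcal Y}$, using its analytic extension when it has one. Let $\delta$ be the signed distance to $\partial\mathcal Y$, negative inside. Near $\partial\mathcal Y$ it is smooth, and it is analytic if the boundary is.

Fix an invertible $A_0$. For $(A,u,a)$ near $(A_0,u_{A_0},0)$, with $u\in C^{2,1/2}(\bar{\mathcal X})$ and $a\in\mathbb R$, define
$$\Psi(A,u,a)=\left(\log\frac{g(A^{-1}\nabla u)\det D^2u}{f\,|\det A|}-a,\ \ \delta(A^{-1}\nabla u)\big|_{\partial\mathcal X},\ \ u(0)\right).$$
This is a smooth map into $C^{0,1/2}(\bar{\mathcal X})\times C^{1,1/2}(\partial\mathcal X)\times\mathbb R$, and it vanishes at the base point. For analytic marginals it is analytic. Indeed, the outer functions extend holomorphically to neighborhoods of the compact ranges of their arguments. By Cauchy's estimates, their Taylor series then converge in these Hölder spaces, which are Banach algebras.

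The derivative in $(u,a)$ at the base point is
$$(w,\dot a)\mapsto\left(\mathcal Lw-\dot a,\ \beta^\top\nabla w,\ w(0)\right). \tag{16}$$
Here $\mathcal L$ is uniformly elliptic with smooth coefficients and no zeroth-order term, and $\beta=A_0^{-\top}\nabla\delta(T_{A_0})$. The function $\delta\circ T_{A_0}$ vanishes on $\partial\mathcal X$ and is negative inside. Its gradient $D^2u_{A_0}\beta$ is therefore a positive multiple of the outer normal. Since $\beta^\top D^2u_{A_0}\beta>0$, the field $\beta$ points strictly outward.

For such $\mathcal L$ and $\beta$, the map $w\mapsto(\mathcal Lw,\beta^\top\nabla w+w)$ is an isomorphism between the corresponding Hölder spaces (Gilbarg & Trudinger 2001, Theorem 6.31). So (16) is a compact perturbation of an isomorphism and has index zero.

It is also injective. If $(w,\dot a)$ is in the kernel, we may assume $\dot a\ge0$ by changing signs. The strong maximum principle and Hopf's lemma show that $w$ is constant, so $w=0$ and $\dot a=0$. The implicit function theorem now gives a solution $(u,a)$ of $\Psi=0$ that is smooth in $A$ near $A_0$, and analytic in the analytic case.

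It remains to identify $u$. It is uniformly convex, so $T=A^{-1}\nabla u$ is injective. The image $T(\mathcal X)$ is a nonempty bounded open set whose boundary lies in $\partial\mathcal Y$, so it equals $\mathcal Y$. Integrating $g(T)|\det DT|=e^af$ gives $a=0$. Thus $T$ carries $\mu$ to $\nu$, and $u=u_A$ by uniqueness. $\Box$

### 7.2 Proof of Lemma 5.1

For $x\in P\mathcal X$, let $G_k(P,x)$ be the integral of the density of $PX$ over the half-section
$$\{x' : x'_i=x_i\text{ for }i<k,\ x'_k\le x_k\}.$$
For a unit vector $e$, let $r(P,x,e)$ be the distance from $x$ to the boundary of $P\mathcal X$ in direction $e$. Rays from an interior point of a convex set cross its boundary transversally. Hence $r$ is analytic by the implicit function theorem.

In polar coordinates centered at $x$,
$$G_k(P,x)=\int\!\!\int_0^1f\left(P^\top(x+tre)\right)r^{d-k+1}\,t^{d-k}\,dt\,de.$$
The outer integral is over unit vectors with $e_i=0$ for $i<k$ and $e_k\le0$, which is a single point when $k=d$. The domain of integration is fixed and compact, and the integrand is analytic in a neighborhood of it. So $G_k$ is analytic.

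The density of the first $k$ coordinates is $f_k=\partial G_k/\partial x_k$, which is positive and analytic. Set $f_0=1$. The conditional distribution functions $(G_k/f_{k-1})_{k\le d}$ form an analytic bijection from $P\mathcal X$ onto $(0,1)^d$. Its Jacobian is triangular with positive diagonal. The map $S^F$ is this bijection followed by the inverse of the corresponding one for $QY$. The inverse function theorem with parameters completes the proof. $\Box$

### 7.3 Proof of Corollary 3.1

Let $R'_k(A)$ be the excess cost over $k$ periods relative to the optimal plan for $(\mu,\nu')$. Each pair $(X^t,Y^t)$ is a coupling of $\mu$ and $\nu'$, so $R'_k$ is nondecreasing in $k$. Since $\Delta_A-c_A$ has the same mean under all such couplings,
$$R_k(A)=R'_k(A)+k\min_{X\sim\mu,\,Y'\sim\nu'}\mathbb E\left(\Delta_A(X,Y')\right).$$
Couple $T_A(X)\sim\nu$ with $Y'\sim\nu'$ so that their mean squared distance is at most $h^2$. By (4), the minimum is at most $Ch^2$.

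For $k$ large enough that the ball in Theorem 3.2 lies in $\mathcal A$, we obtain
$$\sup_{A\in\mathcal A}R'_k(A)\ge c\sqrt k-Ckh^2.$$
Take $k=\min\{n,\lfloor c'h^{-4}\rfloor\}$, with $c'$ small enough that the second term is at most half the first. Since $R'_n\ge R'_k$, the claim follows. $\Box$
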